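# The Optimal Rate of Quantized Inference for Programs with Smooth Densities and Linear Branch Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The inference algorithm AQUA of Huang, Dutta and Misailovic splits each of $N$ variables into $M$ intervals and tabulates the joint density on the resulting grid. Its proven error is $O(1/M)$. We determine how far any choice of intervals can improve this rate for a fixed program with linear branch conditions, or *guards*.

Suppose the density is built from smooth, exponentially decaying pieces, and measure error in the joint distribution function of the guard expressions. The optimal error is then $M^{-\tau+o(1)}$. Here $\tau$ is the least value of $cs/d$ such that some $c$ guards have $d$ independent linear combinations that use only $s$ variables in total. The lower bound allows arbitrary intervals and arbitrary table entries. One explicit grid, with interval lengths proportional to $1/\sqrt2,1/\sqrt3,1/\sqrt5,\dots$, attains it for all such programs with rational guard coefficients. If variables may have different numbers of intervals, the optimal size exponent of the table is the value of an explicit linear program.

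On bounded domains we prove a second, possibly smaller, exponent for rational guards. For guards in general position it improves AQUA's $O(1/M)$ to the optimal $M^{-N+o(1)}$.

## 1 Introduction

Quantization gives deterministic answers for continuous probabilistic programs whose integrals have no closed form. AQUA [1] stores the intervals of each variable in an *Interval Cube* and the joint density in a *Density Cube*. Because the grid is a Cartesian product, statements become tensor operations and local variables can be summed out early.

The known guarantee for this layout is weak. With $M^N$ cells, the analysis in [1] bounds the error of the cumulative distribution function (CDF) by $O(1/M)$ for Lipschitz densities. Higher-order quadrature improves this for smooth densities. A branch such as `if (a+b <= t)`, however, creates a jump, and standard high-order error bounds no longer apply. *How accurate can a Density Cube be on a program with branches, and which intervals achieve that accuracy?*

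**Results.** We answer this question for linear guards and smooth, exponentially decaying pieces. The exponent depends only on the linear dependencies among the guard coefficients. The only obstruction is a region, cut out by guards, that contains no grid point. Surprisingly, the best grid with $M$ intervals per variable need not depend on the program, as long as the guards are rational.

**Example.** The program in Figure 1 has two guards, with thresholds `t1` and `t2`. We want the probability of the inner branch within $\delta$, for all thresholds.

```
a ~ Normal(0,1); b ~ Normal(0,1); c ~ Normal(0,1)
observe(Normal(a+b+c, 1), 0.7)
if (a+b <= t1) { if (b+c <= t2) { ... } }
```

**Fig. 1:** A program with two linear guards

Splitting one common range evenly for all three variables needs $\Omega(\delta^{-3})$ cells. Interval lengths in the ratio $1/\sqrt2:1/\sqrt3:1/\sqrt5$ need only $\delta^{-3/2+o(1)}$ cells, which is optimal for equal numbers of intervals. Giving `a`, `b`, `c` about $\delta^{-1/4},\delta^{-3/4},\delta^{-1/4}$ intervals needs $\delta^{-5/4+o(1)}$ cells, and no Density Cube does better.

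**Scope.** Our bounds are asymptotic for a fixed program, and we report no experiments. The constants for the explicit grid come from Schmidt's subspace theorem and are ineffective. The random construction of Section 4 does not use that theorem.

**Contributions.** For the programs defined in Section 2, we prove the following.

- **Lower bound.** Every Density Cube with $M$ intervals per variable has error $\Omega(M^{-\tau})$ in the joint CDF of the guard expressions (Theorem 1).
- **A universal grid.** For rational guards and smooth decaying pieces, one program-independent grid has error $O(M^{-\tau+\varepsilon})$ (Theorem 6). Only the ranges passed to AQUA change.
- **The optimal shape.** For real guards and smooth decaying pieces, error $\delta$ needs exactly $\delta^{-\beta+o(1)}$ cells, where $\beta$ is the value of a linear program (Theorem 8).
- **Bounded domains.** For rational guards and smooth pieces on a box, reweighted sums over the Density Cube give the joint posterior CDF within $O(M^{-\sigma+\varepsilon})$, for an explicit $\sigma\le\tau$ (Theorem 10). In general position, $\sigma=\tau=N$.

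## 2 Preliminaries

**Programs.** A program has sampled variables $x=(x_1,\dots,x_N)$ and $m\ge1$ nonzero guard vectors $a_1,\dots,a_m$, the rows of a matrix $A$. Summing over execution paths gives an unnormalized density of the following form.

**Definition 1 (Branching Density)** A *branching density* is a finite sum of terms

$$g(x)\prod_{j\in J}\mathbf 1[\langle a_j,x\rangle\le t_j],\qquad J\subseteq[m].\tag{1}$$

The inequalities may be strict, and $g$, $J$ and the real thresholds $t_j$ may differ between terms. We consider two settings.

- In the *open* setting, the domain is $\mathbb R^N$, and each piece $g$ is a Schwartz function with $|g(x)|=O(e^{-c|x|})$ for some $c>0$.
- In the *boxed* setting, the domain is a box $C$, and each piece $g$ is the restriction of a $C^\infty$ function on $\mathbb R^N$.

For instance, take Normal, Student-T or logistic likelihoods with linear predictors and fixed scales. Normal priors then give the open setting, and Uniform priors give the boxed setting. A *posterior* $P$ is a nonnegative branching density with positive integral, normalized. Multiplying a branching density by a guard indicator gives another one with the same pieces.

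**Quantization.** AQUA evaluates the density, and every guard, at one representative point of each cell.

**Definition 2 (Grid and Guard Error)** A *grid* of shape $(M_1,\dots,M_N)$ is a set $X_1\times\dots\times X_N$ with $X_i\subset\mathbb R$ and $|X_i|\le M_i$. A normalized Density Cube defines a measure $\hat P$ on the grid. Its *guard error* is the Kolmogorov–Smirnov distance

$$\sup_{t\in(\mathbb R\cup\{\infty\})^m}\big|P(Ax\le t)-\hat P(Ax\le t)\big|.$$

This is the worst error in the mass that the analysis sends down a branch. Theorem 1(b) and Theorem 10 also treat the joint CDF of the sampled variables, which is the quantity in Theorem 3 of [1].

**Conventions.** We write $e(u)=e^{2\pi iu}$ and $\hat F(\xi)=\int F(x)e(-\langle\xi,x\rangle)\,dx$. Constants in $\lesssim$ may depend on $A$, the pieces, the box, $\varepsilon$ and integers fixed in a proof. They do not depend on the resolution or the thresholds. Constants in statements about a normalized posterior may also depend on that posterior.

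We use the following result of Schmidt [2, Ch. VI, Theorem 1F].

**Subspace Theorem.** *Let $F_1,\dots,F_k$ be linearly independent linear forms in $k\ge2$ variables with real algebraic coefficients, and let $\delta>0$. The nonzero $u\in\mathbb Z^k$ with $\prod_j|F_j(u)|<|u|^{-\delta}$ lie in finitely many proper rational subspaces.*

## 3 Optimal Inference with Density Cubes

### 3.1 Notation and Basic Definitions

Let $A_J=\operatorname{span}\{a_j:j\in J\}$. Let $\mathbb R^S$ be the space of vectors supported on $S\subseteq[N]$.

**Definition 3 (Exponents)** Put $d(J,S)=\dim(A_J\cap\mathbb R^S)$. The pair $(J,S)$ is *admissible* if $(a_j)_{j\in J}$ is linearly independent and $d(J,S)\ge1$. With $(J,S)$ ranging over admissible pairs, define

$$\tau=\min\frac{|J|\,|S|}{d(J,S)},\qquad \sigma=\min\dim(A_J+\mathbb R^S)=\min\big(|J|+|S|-d(J,S)\big),$$

$$\beta=\min\Big\{\sum_i\alpha_i\ :\ \alpha\ge0,\ \ \sum_{i\in S}\alpha_i\ge\frac{d(J,S)}{|J|}\ \text{ for all admissible }(J,S)\Big\}.$$

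Since $(|J|-d)(|S|-d)\ge0$, we have $\sigma\le\tau$. The pair $(\{1\},[N])$ gives $\tau\le N$ and $\beta\ge1$. The choice $\alpha_i=1/\tau$ gives $\beta\le N/\tau$. If every guard uses at least two variables, then $\sigma\ge2$.

**Example 1 (General Position)** A single guard on $r$ variables has $\sigma=\tau=r$. We say that $A$ is in *general position* if all its square submatrices are nonsingular. Every admissible pair then has $d=|J|+|S|-N$, so $\sigma=\tau=N$ and $\beta=1$.

**Example 2 (Figure 1)** Each guard uses two variables, and their difference $a-c$ uses two. So $\tau=2$. The constraints on $\alpha$ reduce to $\alpha_1+\alpha_2\ge1$, $\alpha_2+\alpha_3\ge1$ and $\alpha_1+\alpha_3\ge1/2$. Their sum gives $\beta\ge5/4$, with equality at $(1/4,3/4,1/4)$.

**Example 3 (A Fractional Rate)** Take the guards $x_1+x_2+jx_3+j^2x_4+j^3x_5$ for $j=1,2,3$. This is a cubic regression with a redundant intercept. We have $d(J,S)=|J|-r$, where $r$ is the rank of the rows $J$ restricted to the columns outside $S$. Square submatrices that use distinct powers of $j$ are nonsingular. So an admissible pair has $|S|=5$ if $r=0$, and $|S|\ge4-r$ otherwise. The least ratio is $\tau=9/2$, at $J=\{1,2,3\}$ and $S=\{3,4,5\}$. Here $\sigma=4$.

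### 3.2 Analysis of Arbitrary Grids

A function of the variables in $S$ takes few values on a grid. Guards can isolate a gap between these values.

**Theorem 1 (Lower Bound)** *Let $P$ be a posterior in either setting, with real $A$. There is $c>0$ such that the following holds for every grid and every admissible pair $(J,S)$, with*

$$\delta_0=c\Big(\prod_{i\in S}M_i\Big)^{-|J|/d(J,S)}.$$

*(a) Every signed measure on the grid has guard error at least $\delta_0$.*

*(b) There is a posterior with the same guard vectors whose unnormalized density agrees with that of $P$ on the grid, and whose joint CDF of $x$ differs from that of $P$ by at least $\delta_0$.*

*In particular, shape $(M,\dots,M)$ allows $\delta_0=cM^{-\tau}$. If $A$ is rational and every $X_i$ lies in a translate of $\mathbb Z/L$ for one common $L\ge1$, then (a) and (b) also hold with $\delta_0=c/L$.*

Part (b) shows that interpolating or otherwise post-processing the Density Cube cannot avoid the bound.

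*Proof of Theorem 1* The density is continuous off finitely many hyperplanes. It is therefore bounded below by a positive constant on some ball $B$, of radius $2r$. Let $B'$ be the concentric ball of radius $r$.

Write $d=d(J,S)$ and $M_S=\prod_{i\in S}M_i$. Let $T$ be the orthogonal projection onto $A_J\cap\mathbb R^S$. Since $Tx$ depends only on the coordinates in $S$, it takes at most $M_S$ values on the grid. The set $T(B')$ is a $d$-dimensional ball of radius $r$. Comparing volumes, we find $x^*\in B'$ with $|Tx^*-Tx|\ge\frac r2M_S^{-1/d}$ for every grid point $x$.

The range of $T$ lies in $A_J$, so $|Tv|\lesssim\max_{j\in J}|\langle a_j,v\rangle|$. Take $h=c_1M_S^{-1/d}$ with $c_1$ small. Then

$$\Omega=\{x:-h<\langle a_j,x-x^*\rangle\le h\text{ for all }j\in J\}$$

contains no grid point. The $a_j$ are independent, so $P(\Omega)\gtrsim h^{|J|}$. The indicator of $\Omega$ is a signed sum of $2^{|J|}$ indicators of sets $\{Ax\le t\}$. This proves (a).

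For (b), multiply the unnormalized density by $1-\mathbf 1_\Omega$, and call the new posterior $P'$. No value on the grid changes. For small $c_1$, the set $\Omega$ lies in a thin slab. So $B\setminus\Omega$ contains an axis-parallel cube $R$ with $P(R)\gtrsim1$. Then

$$P'(R)-P(R)=\frac{P(R)P(\Omega)}{1-P(\Omega)}\gtrsim h^{|J|}.$$

The probability of $R$ is a signed sum of $2^N$ values of the CDF, which proves (b).

For the last claim, the grid values of $\langle a_1,x\rangle$ lie in a progression with step $\gtrsim1/L$. Choose $x^*\in B'$ whose value is at distance $\gtrsim1/L$ from this progression. Repeat the argument with $J=\{1\}$ and $h=c_1/L$. □

### 3.3 Analysis of Aliasing

For the upper bounds, let $Q$ be a large parameter. Take $\theta_i\ge1$ and fixed integers $n_i\ge2$, and give $x_i$ intervals of length $1/L_i$, where $L_i=\theta_iQ^{n_i}$. The grid $\prod_i\mathbb Z/L_i$ cannot distinguish the frequencies in

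$$\Lambda=L_1\mathbb Z\times\dots\times L_N\mathbb Z$$

from the zero frequency. We therefore count how many of them the guards can produce.

**Definition 4 (Frequency Body)** Take a fixed finite list of vectors $v_j$ that span $\mathbb R^N$, with integer *heights* $\eta_j\ge1$. Its *frequency body* is $Z=\{\sum_jy_jv_j:|y_j|\le Q^{\eta_j}\}$. Put

$$V_\nu=\operatorname{span}\{v_j:\eta_j\ge\nu\},\qquad E=\sum_{\nu\ge1}\dim V_\nu,\qquad w(S)=\sum_{\nu\ge1}\dim(V_\nu\cap\mathbb R^S)-\sum_{i\in S}n_i.$$

We call $\Lambda$ *sparse* for $Z$ if either $Z\cap\Lambda=\{0\}$, or some nonempty $S$ has $w(S)\ge0$ and $|Z\cap\Lambda|\lesssim Q^{w(S)+N}$.

Scan the list by decreasing height, and keep each vector that is independent of those already kept. This gives a basis $b_1,\dots,b_N$, with heights $h_j$, such that $V_\nu=\operatorname{span}\{b_j:h_j\ge\nu\}$ and $\sum_jh_j=E$. Let $\lambda_1,\dots,\lambda_N$ be the dual linear forms. For a constant $R$,

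$$Z\subseteq\Pi_h(R):=\{\xi:|\lambda_j(\xi)|\le RQ^{h_j}\text{ for all }j\}.$$

Now let $h\in\mathbb Z^N$ be arbitrary and let $U$ be a subspace. Define $\ell_h(U)$ as the least value of $\sum_{j\in I}h_j$ over sets $I$ such that $(\lambda_j|_U)_{j\in I}$ is a basis of $U^*$. Choosing forms greedily by increasing $h_j$ attains the minimum. Hence, for any integer $\nu_0\le\min_jh_j$,

$$\ell_h(U)=\nu_0\dim U+\sum_{\nu>\nu_0}\dim\big(U\cap\operatorname{span}\{b_j:h_j\ge\nu\}\big).\tag{2}$$

**Lemma 2 (Spreading)** *Suppose the list contains each unit vector $e_i$ with height $\zeta_i$, and let $B=\prod_i[-Q^{\zeta_i},Q^{\zeta_i}]$. Let $X=\sum y_jv_j$ be the sum over the other members of the list, with independent uniform $y_j\in[-Q^{\eta_j},Q^{\eta_j}]$. Then $\Pr[X\in\kappa+B]\lesssim Q^{\sum_i\zeta_i-E}$ for every $\kappa$, and the event is impossible unless $\kappa\in Z$.*

*Proof of Lemma 2* Let $Y$ be uniform on $B$ and independent of $X$. Condition on the coefficients of all vectors outside the basis $b$. Then $X+Y$ is uniform on a parallelepiped of volume $\gtrsim Q^E$. The event implies $X+Y\in\kappa+2B$, which gives the bound. It also implies $\kappa\in X+B\subseteq Z$. □

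The next lemma explains the choice of interval lengths. The subspace theorem says that an excess of lattice points must come from a subspace. Galois symmetry forces this to be a coordinate subspace.

**Lemma 3 (Square Roots of Primes)** *Let $\theta_i=\sqrt{p_i}$ for distinct primes $p_i$, let all $n_i$ equal $n$, and let the $v_j$ be rational. Then $\Lambda$ is sparse for $Z$ for all large $Q$.*

*Proof of Lemma 3* Put $\Theta=\operatorname{diag}(\theta)$ and $\Gamma=\Theta\mathbb Z^N$. A *lattice subspace* is a subspace spanned by vectors of $\Gamma$. For $h\in\mathbb Z^N$, let $\ell^*(h)$ be the maximum of $\ell_h$ over nonzero lattice subspaces.

Each summand in (2) is supermodular in $U$, so

$$\ell_h(U+U')+\ell_h(U\cap U')\ge\ell_h(U)+\ell_h(U').$$

Suppose $\ell^*(h)\ge0=\ell_h(\{0\})$. Then the lattice subspaces with value $\ell^*(h)$, which we call *maximizers*, are closed under sum and intersection.

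*Step 1. If $\ell^*(h)<0$, then $\Pi_h(R)\cap\Gamma=\{0\}$ for every fixed $R$ and all large $Q$.*

Suppose not. Take a lattice subspace $U$ of least dimension that contains nonzero points $\xi\in\Pi_h(R)\cap\Gamma$ for arbitrarily large $Q$. Let $I$ attain $\ell_h(U)$. These points satisfy

$$\prod_{j\in I}|\lambda_j(\xi)|\lesssim Q^{-1},\qquad|\xi|\lesssim Q^H,\qquad H=\max(1,h_1,\dots,h_N).$$

If $\dim U=1$, this is impossible, since a nonzero form is bounded away from zero on $U\cap\Gamma\setminus\{0\}$. Otherwise, use a $\mathbb Z$-basis of $U\cap\Gamma$ as coordinates. The forms $\lambda_j$, $j\in I$, are independent and have algebraic coefficients. For large $Q$, the subspace theorem with $\delta=1/(2H)$ puts our points in finitely many proper lattice subspaces of $U$. One of them contradicts the choice of $U$.

*Step 2. If $\ell^*(h)\ge0$, then $|\Pi_h(R)\cap\Gamma|\lesssim Q^{\ell^*(h)+N}$ for every fixed $R$ and all large $Q$.*

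We induct on $\ell^*(h)$. Taking differences shows that a translate of $\Pi_{h'}(R)$ contains at most $|\Pi_{h'}(2R)\cap\Gamma|$ points of $\Gamma$.

If $\ell^*(h)=0$, take $h'=h-(1,\dots,1)$, so that $\ell^*(h')<0$. Cover $\Pi_h(R)$ by $O(Q^N)$ translates of $\Pi_{h'}(R)$ and apply Step 1.

If $\ell^*(h)>0$, the smallest maximizer $U_0$ is nonzero. Among the $j$ with $\lambda_j|_{U_0}\ne0$, choose one with least $h_j$. Every $\lambda_k$ with $h_k<h_j$ vanishes on $U_0$. So on any maximizer $U\supseteq U_0$, the form $\lambda_j$ is independent of these $\lambda_k$, and some greedy basis for $U$ contains $j$.

Put $h'=h-e_j$. The value of every maximizer drops by one. All other values were at most $\ell^*(h)-1$ and do not increase. Thus $\ell^*(h')=\ell^*(h)-1$. Cover $\Pi_h(R)$ by $O(Q)$ translates of $\Pi_{h'}(R)$ and apply the induction hypothesis.

*Step 3. If $\ell^*(h)\ge0$, then $\ell^*(h)=\ell_h(\mathbb R^S)$ for some nonempty $S$.*

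Let $D$ be a diagonal matrix of signs. Some automorphism of $\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_N})$ maps $\Theta$ to $D\Theta$. Let $U$ be a lattice subspace with basis matrix $\Theta B_1$, and let $W$ be a subspace with basis matrix $B_2$, where $B_1$ and $B_2$ are rational. Automorphisms preserve rank, so $[\Theta B_1\mid B_2]$ and $[D\Theta B_1\mid B_2]$ have equal rank. Therefore $\dim(U\cap W)=\dim(DU\cap W)$.

The spans in (2) are rational, so $\ell_h(DU)=\ell_h(U)$. Moreover, $DU$ is a lattice subspace. The largest maximizer is thus invariant under every $D$, which makes it a coordinate subspace.

To finish, let $h$ be the vector of heights of the basis $b$, minus $(n,\dots,n)$. Then $Q^{-n}Z\subseteq\Pi_h(R)$ and $Q^{-n}\Lambda=\Gamma$. Formula (2) with $\nu_0=-n$ gives $\ell_h(\mathbb R^S)=w(S)$. The three steps now give the claim. □

### 3.4 Formal Guarantee of Accuracy

We first split each jump into a bounded number of frequency ranges. Fix an integer $K\ge1$. Call a function *elementary* if it has the form

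$$F(x)=G(x)\prod_{j\in J}\psi_j(\langle a_j,x\rangle),\qquad J\subseteq[m].$$

Here $G$ lies in a fixed bounded subset of Schwartz space. Each $\psi_j$ has an integer height $1\le\eta_j\le K$ such that $\hat\psi_j$ is supported in $[-Q^{\eta_j},Q^{\eta_j}]$ and $|\hat\psi_j|\lesssim Q^{1-\eta_j}$.

**Lemma 4 (Decomposition)** *Let $f$ be a term (1) in the open setting. There are $O(1)$ elementary functions $F_l$ and $O(1)$ nonnegative elementary functions $R_j$ such that $|f-\sum_lF_l|\le\sum_jR_j$ everywhere and $\int R_j\lesssim Q^{-K}$.*

*Proof of Lemma 4* Let $\varphi$ be an even real Schwartz function whose transform equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\Phi_\eta(u)=\int_{Q^\eta u}^\infty\varphi$. The transform of $\Phi_\eta-\Phi_{\eta-1}$ is

$$\frac{\hat\varphi(y/Q^{\eta-1})-\hat\varphi(y/Q^\eta)}{2\pi iy}.$$

It is supported in $Q^{\eta-1}/2\le|y|\le Q^\eta$, so it is $O(Q^{1-\eta})$.

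Replace each indicator in $f$ by $\Phi_K(\langle a_j,x\rangle-t_j)$. Expand $\Phi_K=\Phi_0+\sum_{\eta=1}^K(\Phi_\eta-\Phi_{\eta-1})$, and absorb the factors $\Phi_0$ into $G$. This gives the $F_l$, with bounds uniform in the thresholds.

For the remainder, let $\Psi(u)=\operatorname{sinc}^2(u)+\operatorname{sinc}^2(u-\frac12)$, where $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. Then $\hat\Psi$ is bounded and supported in $[-1,1]$, and $\Psi(u)\gtrsim(1+u^2)^{-1}$. Hence $|\mathbf 1[u\le0]-\Phi_K(u)|\lesssim\Psi(Q^Ku)$, and likewise for a strict inequality. Take $R_j$ to be a constant multiple of $e^{-c\sqrt{1+|x|^2}}\,\Psi(Q^K(\langle a_j,x\rangle-t_j))$. □

Let $\mu$ be the measure with mass $\prod_iL_i^{-1}$ at each point of $\prod_i\mathbb Z/L_i$. The *body of an elementary function* is the frequency body of the following list: the $a_j$, $j\in J$, with heights $\eta_j$, and the unit vectors with height 1. For fixed $K$ there are only $O(1)$ such lists.

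**Lemma 5 (Integration Error)** *Let $0<\gamma\le K$ satisfy*

$$\sum_{i\in S}(n_i-1)\ge\gamma\,\frac{d(J,S)}{|J|}\quad\text{for all admissible }(J,S).\tag{3}$$

*Suppose $\Lambda$ is sparse for the body of every elementary function. Then every branching density $f$ in the open setting satisfies $|\int f\,d\mu-\int f\,dx|\lesssim Q^{m+N-\gamma}$.*

*Proof of Lemma 5* By Lemma 4 and the positivity of $\mu$, it suffices to treat an elementary $F$. By Poisson summation, its error is $\sum_{\kappa\in\Lambda\setminus\{0\}}\hat F(\kappa)$.

Let $X=\sum_{j\in J}y_ja_j$, with independent uniform $y_j\in[-Q^{\eta_j},Q^{\eta_j}]$. Fourier inversion for the $\psi_j$ gives

$$|\hat F(\kappa)|\lesssim Q^m\,\mathbb E|\hat G(\kappa-X)|.$$

Let $B=[-Q,Q]^N$. The function $\hat G$ decays rapidly and $\Lambda$ is 1-separated. So the values $|\hat G(\kappa-X)|$ with $\kappa-X\notin B$ sum to $O(Q^{-K})$. By Lemma 2, the error is

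$$\lesssim Q^m\big(Q^{-K}+Q^{N-E}\,|Z\cap\Lambda\setminus\{0\}|\big).$$

If $Z\cap\Lambda=\{0\}$, we are done. Otherwise, take $S$ from Definition 4. Since $V_1=\mathbb R^N$,

$$Y:=\sum_{\nu\ge2}\dim(V_\nu\cap\mathbb R^S)=w(S)+\sum_{i\in S}(n_i-1)>0.$$

For $\nu\ge2$, the space $V_\nu$ has a basis of guards. So $S$ belongs to an admissible pair. Let $q\in(0,1]$ be the largest value of $d(J',S)/|J'|$ over such pairs. Then $\dim(V_\nu\cap\mathbb R^S)\le q\dim V_\nu$ for $\nu\ge2$. Using $w(S)\ge0$ and (3),

$$E-N=\sum_{\nu\ge2}\dim V_\nu\ge Y/q\ge w(S)+\gamma.$$

Thus $Q^{N-E}|Z\cap\Lambda|\lesssim Q^{N-\gamma}$. □

**Definition 5 (Prime Grid)** Let $p_i$ be the $i$-th prime and let $L=M/\log^2M$. The *prime grid* has

$$X_i=\Big\{\frac{k}{L\sqrt{p_i}}:k\in\mathbb Z,\ |k|<M/2\Big\}.$$

The measure $\hat P$ is proportional to the density at the grid points.

Each variable still has intervals of equal length, represented by their lower endpoints, as in [1].

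**Theorem 6 (Optimal Rate)** *Let $P$ be a posterior in the open setting with rational $A$. For every $\varepsilon>0$, the prime grid has guard error $O(M^{-\tau+\varepsilon})$ as $M\to\infty$. Every Density Cube of shape $(M,\dots,M)$ has guard error $\Omega(M^{-\tau})$.*

*Proof of Theorem 6* The lower bound is Theorem 1. Fix $n\ge2$, and take $Q=L^{1/n}$, $n_i=n$, $\gamma=(n-1)\tau$ and $K=nN$. Condition (3) holds by the definition of $\tau$. By Lemmas 3 and 5, the infinite grid integrates every branching density with error

$$\lesssim Q^{m+N-(n-1)\tau}\le L^{-\tau+(m+2N)/n}.$$

The points omitted from the prime grid have $|x|\gtrsim\log^2M$. By exponential decay they contribute $e^{-\Omega(\log^2M)}$.

Apply this bound to the unnormalized density $f$ and to $f\cdot\mathbf 1[Ax\le t]$. It is uniform in $t$, and $\int f>0$, so it also holds for the quotient. Finally, take $n$ large. □

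## 4 Optimizations

**Choosing the Shape.** The cost of a Density Cube is its number of cells, and Example 2 suggests that equal $M_i$ can be wasteful. Random interval lengths handle arbitrary shapes and real coefficients.

**Lemma 7 (Random Lengths)** *Let the $\theta_i$ be independent and uniform in $[1,2]$. For any fixed list of real vectors and any fixed $n_i$, the lattice $\Lambda$ is sparse for $Z$ with probability $1-O(1/Q)$.*

*Proof of Lemma 7* The densities of $k\theta_iQ^{n_i}$, summed over $k\in\mathbb Z\setminus\{0\}$, total at most $2Q^{-n_i}$ at every point. This is because $\sum_{u/2\le k\le u}1/k\le2$ for all $u>0$.

By (2), the $|S|$-dimensional volume of $Z\cap\mathbb R^S$ is $\lesssim Q^{\sum_\nu\dim(V_\nu\cap\mathbb R^S)}$. So the expected number of points of $Z\cap\Lambda$ with support exactly $S$ is $\lesssim Q^{w(S)}$. By Markov's inequality, with probability $1-O(1/Q)$ this number is less than $Q^{w(S)+1}$ for every nonempty $S$. In particular, it is zero when $w(S)<0$. If a nonzero point exists, take the nonempty $S$ with largest $w(S)$. □

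**Theorem 8 (Optimal Size)** *Let $P$ be a posterior in the open setting with real $A$. As $\delta\to0$, the least number of cells in a Density Cube with guard error at most $\delta$ is $\Omega(\delta^{-\beta})$, and it is $O(\delta^{-\beta-\varepsilon})$ for every $\varepsilon>0$.*

*Proof of Theorem 8* Suppose the error is at most $\delta<c$, with $c$ as in Theorem 1. By part (a) of that theorem, $\alpha_i=\log M_i/\log(c/\delta)$ is feasible in Definition 3. Hence $\prod_iM_i\ge(c/\delta)^\beta$.

Conversely, let $\alpha$ be optimal and fix $n>m+N$. Take $n_i=\lceil n\alpha_i\rceil+2$ and $\gamma=K=n$, so that (3) holds. By Lemma 7 and a union bound, random $\theta$ satisfies the hypothesis of Lemma 5 with probability $1-O(1/Q)$. Keep the grid points with all $|x_i|\le\log^2Q$. As in Theorem 6, the guard error is $\lesssim Q^{m+N-n}$. The number of cells is $\lesssim Q^{n\beta+3N}\log^{2N}Q$. Choose $Q$ to make the error at most $\delta$, and take $n$ large. □

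**Bounded Domains.** A Uniform prior has jumps at its endpoints. Treating them as guards would give $\tau=1$. Their positions are known, however, so we can correct the weights near them.

After a translation, $C=\prod_i[0,c_i]$. Put

$$L=\frac{M-1}{\max_ic_i\sqrt{p_i}},\qquad L_i=L\sqrt{p_i},\qquad X_i=[0,c_i]\cap\mathbb Z/L_i,\qquad\rho_i(\xi)=\frac1{1+\operatorname{dist}(\xi,L_i\mathbb Z)}.$$

This grid has shape $(M,\dots,M)$ and depends only on $C$ and $M$.

**Lemma 9 (End Corrections)** *For large $L$ and every $s\in[0,c_i]$, there is a signed measure $\mu_{i,s}$ on $X_i$, with masses $O(1/L)$, that has the following properties uniformly in $s$. Both $\int e(\xi x)\,d\mu_{i,s}$ and $\int_0^se(\xi x)\,dx$ are $O(\rho_i(\xi))$. Their difference is $O\big(\rho_i(\xi)\min(1,|\xi|/L)^N\big)$. For $s=c_i$, every point of $X_i$ has mass at least $1/(2L_i)$.*

*Proof of Lemma 9* Let $q=\lfloor sL_i\rfloor$, $u=q+1-sL_i$ and $z=2\pi i\xi/L_i$. Start with mass $1/L_i$ at each $k/L_i$, $0\le k\le q$. Summing the geometric series,

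$$\frac1{L_i}\sum_{k=0}^qe^{kz}-\int_0^se(\xi x)\,dx=\frac{e^{(q+1)z}\phi_u(z)-\phi_0(z)}{L_i},\qquad\phi_u(z)=\frac1{e^z-1}-\frac{e^{-uz}}z.$$

The functions $\phi_u$, $0\le u\le1$, are analytic and uniformly bounded on $|z|\le4$.

Let $H$ be a large integer, and let $r$ range over $H$ consecutive integers in $[-H,H]$. We claim there are real numbers $d_r=O(1/H)$ with $\sum_rd_re^{rz}=\phi_u(z)+O_H(|z|^N)$ on $|z|\le\pi$. Try $d_r=T(r/H)/H$, where $T$ is a polynomial of degree less than $N$. We need

$$\sum_rd_r(r/H)^j=\phi_u^{(j)}(0)H^{-j},\qquad0\le j<N.$$

The matrix of this system is within $O(1/H)$ of the Gram matrix of the monomials on a unit interval near the origin. So for large $H$ it has a uniformly bounded inverse, which proves the claim. Fix $H$ so that $|d_r|\le1/2$.

Add masses $d_r/L_i$ at the indices $0,\dots,H-1$ to cancel $\phi_0$. To cancel $e^{(q+1)z}\phi_u$, subtract such masses at the $H$ consecutive indices $q+1+r$ starting from $\max(0,q+1-H)$. For $|\xi|\le L_i/2$, the remaining difference is $O(|z|^N/L)$.

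Finally, $1/L\lesssim\rho_i$, and the geometric sum and the integral are both $O(\rho_i)$. This gives the stated bounds for all $\xi$. For $s=c_i$ and large $L$, the two corrected blocks are disjoint subsets of $\{0,\dots,q\}$, which gives the lower bound on the masses. □

For $s\in C$, let $\mu_s=\bigotimes_i\mu_{i,s_i}$ and $C_s=\prod_i[0,s_i]$. Write $\mu_C$ for the case $C_s=C$. We read the CDF from the Density Cube of $f$ as

$$F_M(s)=\frac{\int f\,d\mu_s}{\int f\,d\mu_C}.$$

The weights are products, so local variables can still be summed out early.

**Theorem 10 (Bounded Domains)** *Let $P$ be a posterior in the boxed setting with rational $A$. For every $\varepsilon>0$, as $M\to\infty$,*

$$\sup_{s\in C}|F_M(s)-P(x\le s)|=O(M^{-\sigma+\varepsilon}).$$

*The same bound holds for the guard error of the normalized measure $f\mu_C$.*

By Theorem 1, the exponent is optimal whenever $\sigma=\tau$. This includes a single guard, and any number of guards in general position.

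*Proof of Theorem 10* Fix $n\ge2$, and take $Q=L^{1/n}$, $n_i=n$ and $K=nN$. We show that every elementary $F$ satisfies

$$\Big|\int F\,d\mu_s-\int_{C_s}F\,dx\Big|\lesssim Q^{m+3N}L^{-\sigma}\quad\text{uniformly in }s.\tag{4}$$

This suffices. Extend the pieces to smooth functions of compact support and apply Lemma 4. Since $|\mu_s|\lesssim\mu_C$, the remainders $R_j$ are controlled by (4) for $\mu_C$. So (4) holds for every branching density, uniformly in the thresholds. Then normalize and take $n$ large.

Let $\Delta(\xi)$ be the error of $\mu_s$ on the function $e(\langle\xi,x\rangle)$. Lemma 9 and a telescoping sum give

$$|\Delta(\xi)|\lesssim\min(1,|\xi|/L)^N\prod_i\rho_i(\xi_i).\tag{5}$$

Let $X=\omega+\sum_{j\in J}y_ja_j$, with $y_j$ as in Lemma 5 and $\omega$ independent and uniform on $[-Q,Q]^N$. By Fourier inversion and the decay of $\hat G$, the left side of (4) is $\lesssim Q^mL^{-N}+Q^{m+N}\,\mathbb E|\Delta(X)|$. It remains to prove $\mathbb E|\Delta(X)|\lesssim Q^{2N-n\sigma}$.

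For large $Q$, the probability space is partitioned by the $O(1)$ events

$$\Omega_\zeta=\{Q^{\zeta_i-1}\le1/\rho_i(X_i)<Q^{\zeta_i}\text{ for all }i\},\qquad\zeta\in\{1,\dots,n+1\}^N.$$

Fix $\zeta$. On $\Omega_\zeta$ we have $\prod_i\rho_i(X_i)\le Q^{N-\sum_i\zeta_i}$. Define

$$J_\nu=\{j\in J:\eta_j\ge\nu\},\qquad T_\nu=\{i:\zeta_i\ge\nu\},\qquad W_\nu=A_{J_\nu}+\mathbb R^{T_\nu},\qquad T=T_n.$$

If $T=[N]$, the event contributes $\lesssim Q^{N-nN}$, which is enough. Otherwise, let $\pi$ delete the coordinates in $T$. Form a frequency body $Z$ in the remaining coordinates from three groups of vectors: the $\pi a_j$ with heights $\eta_j$, the unit vectors with height 1, and the unit vectors with heights $\zeta_i$. Its spaces are $V_\nu=\pi W_\nu$.

On $\Omega_\zeta$ we have $\pi X\in\kappa+\prod_{i\notin T}[-Q^{\zeta_i},Q^{\zeta_i}]$ for some $\kappa\in\pi\Lambda$. Lemma 2 gives

$$\mathbb E\Big[\mathbf 1_{\Omega_\zeta}\prod_i\rho_i(X_i)\Big]\lesssim Q^{N-n|T|-E}\,|Z\cap\pi\Lambda|.\tag{6}$$

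By Lemma 3, $\pi\Lambda$ is sparse for $Z$. This leaves two cases.

*Case 1. Some nonempty $S\subseteq[N]\setminus T$ has $w(S)\ge0$ and $|Z\cap\pi\Lambda|\lesssim Q^{w(S)+N}$.*

We must have $V_n\cap\mathbb R^S\ne\{0\}$, since otherwise $w(S)\le(n-1)|S|-n|S|<0$. As $V_n=\pi A_{J_n}$, the spaces $A_{J_n}$ and $\mathbb R^{S\cup T}$ intersect nontrivially. So for every $\nu\le n$,

$$|T|+\dim(V_\nu+\mathbb R^S)\ge\dim(A_{J_n}+\mathbb R^{S\cup T})\ge\sigma.$$

Discarding the nonnegative terms with $\nu>n$, we obtain

$$n|T|+E-w(S)\ge\sum_{\nu=1}^n\big(|T|+|S|+\dim V_\nu-\dim(V_\nu\cap\mathbb R^S)\big)\ge n\sigma.$$

Hence (6) is $\lesssim Q^{2N-n\sigma}$.

*Case 2. $Z\cap\pi\Lambda=\{0\}$.*

Let $r$ be the largest $\nu\le n$ with $\dim W_\nu\ge\sigma$. It exists because $W_1=\mathbb R^N$. For $\nu\le n$ we have $\dim W_\nu=|T|+\dim V_\nu$. So (6) is $\lesssim Q^{N-r\sigma}$, which is enough if $r=n$.

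If $r<n$, then $\dim W_{r+1}<\sigma$. By the definition of $\sigma$, this forces $A_{J_{r+1}}\cap\mathbb R^{T_{r+1}}=\{0\}$. The vector $X$ is always within $O(Q^r)$ of $A_{J_{r+1}}$. On $\Omega_\zeta$ we have $\kappa=0$, so $|X_i|\le Q^r$ for every $i\notin T_{r+1}$. Thus $X$ is also within $O(Q^r)$ of $\mathbb R^{T_{r+1}}$. These two fixed subspaces meet only at zero, so $|X|\lesssim Q^r$.

The first factor in (5) is therefore $\lesssim Q^{(r-n)N}\le Q^{(r-n)\sigma}$. The event contributes $\lesssim Q^{N-n\sigma}$. □

## 5 Related Work

**Discretized Inference.** AQUA [1] supplies our model and the $O(1/M)$ bound. Other systems discretize programs to compute guaranteed posterior bounds [3] or to use discrete inference engines [4]. We know of no earlier result that determines the best rate over all Cartesian grids for a given system of guards.

**Lattice Points in Polytopes.** Hardy and Littlewood [5] showed that irrational slopes reduce the error in counting lattice points in a right triangle. Skriganov [6] obtained error $O(t^\varepsilon)$ for $t$-fold dilates of certain algebraic polytopes with respect to suitable algebraic lattices. Borda [7] treated right-angled simplices with algebraic, rationally independent weights. Skriganov [8] recently obtained $O(t^\varepsilon)$ for these simplices.

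The last result is the closest to ours. After rescaling, it essentially gives Theorem 10 for one guard and a constant density, and we claim no novelty for that case. Our results cover arbitrary, possibly degenerate, systems of guards. They also identify the optimum over all Cartesian grids, including unevenly spaced ones.

**Quadrature.** Without the Cartesian constraint, $k$ points can estimate volumes of polyhedra with prescribed facet directions within $O(k^{-1}\log^Nk)$ [9]. Thus $\beta-1$ measures the price of the tensor layout. Lemma 4 uses the standard method of band-limited majorants, for which see also [9].

Square roots of primes are a classical choice for Kronecker sequences, going back to Richtmyer, and Niederreiter analysed such sequences with Schmidt's theorem (see [10]). Lower bounds from regions without sample points are also classical. Lemma 9 is a Gregory-type rule, and spreading the correction to keep weights positive appears in [11]. The definition of $\tau$ has the form of a discrete uncertainty principle [12], since it bounds a product of two support sizes.

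**The Subspace Theorem.** The use of extremal subspaces of a supermodular function in Lemma 3 follows the slope formalism of Faltings and Wüstholz [13], as presented by Breuillard and de Saxcé [14]. Steps 1 and 2 are a counting form of the parametric subspace theorem, proved here for completeness. Step 3 applies the familiar Galois invariance of the extremal subspace. It is what makes the upper bound meet Theorem 1.

## 6 Conclusion

For fixed programs with linear guards and smooth, exponentially decaying pieces, the best Density Cube reaches guard error $\delta$ with $\delta^{-\beta+o(1)}$ cells. For rational guards and $M$ intervals per variable, the best error is $M^{-\tau+o(1)}$, and a single grid attains it.

On bounded domains with rational guards, we have determined the exponent only when $\sigma=\tau$. In the other cases, such as Example 3, we know only that it lies between the two. Nonlinear guards also remain open.
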